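\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{pro}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\midp}{mid}

\begin{document}

\title{Averaged alternating reflections in model spaces:\\ a proof by folding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fern\'andez-Le\'on and Nicolae proved that reflections in closed convex
sets are nonexpansive in spaces of constant curvature, and deduced the
convergence of the averaged alternating reflection method. We give a short,
self-contained proof of these results. Their trigonometric argument is
replaced by cutting a geodesic segment into pieces and moving each piece by
an isometry. On the sphere we obtain convergence of the whole sequence of
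iterates, under a weaker hypothesis.
\end{abstract}

\section{Introduction}

Given two closed convex sets $A$ and $B$ that meet, the convex feasibility
problem asks for a point of $A\cap B$. In a Hilbert space such a point can
be found by means of the reflections $R_A=2P_A-I$ and $R_B=2P_B-I$, where
$P_A$ and $P_B$ are the metric projections. The iterates of
$T=(I+R_AR_B)/2$ converge weakly to a point whose projection onto $B$ solves
the problem. This is the averaged alternating reflection (AAR), or
Douglas--Rachford, method; see Lions and Mercier \cite{LM} and Bauschke,
Combettes and Luke \cite{BCL}.

Fern\'andez-Le\'on and Nicolae \cite{FN} carried the method over to the
model spaces $M_k^n$ of constant curvature $k$. Their main theorem
\cite[Theorem~3.4]{FN} states that it converges when $k\le0$. For $k>0$ they
show that the cluster points of the iterates yield solutions
\cite[Theorem~3.6]{FN}. The central step is the nonexpansivity of
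reflections \cite[Proposition~3.1]{FN}, which may fail in CAT$(0)$ spaces.
They obtain it from the law of cosines in six pairs of triangles and an
argument by contradiction. Convergence is then derived from Busemann
convexity and from general theorems on asymptotic regularity and
$\Delta$-convergence. Bergmann, Persch and Steidl \cite{BPS} return to
reflections in constant curvature in their work on image restoration, where
convergence comes from a theorem on Krasnoselski--Mann iterations in
Hadamard spaces. Sahu, Sharma and Gautam \cite{SSG}, who study accelerated
variants, quote the nonexpansivity from these two papers.

Here we show that this property needs no trigonometry. Let $p$ and $q$ be
the projections of $x$ and $y$ onto a convex set, and suppose $k\le 0$. The
hyperplanes perpendicular to $[p,q]$ at its endpoints cut $[x,y]$ into three
pieces. Reflect the first in the point $p$, the second in the line $pq$, and
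the third in the point $q$. The images fit together into a path of length
$d(x,y)$ between the reflections of $x$ and $y$, which is all that has to be
shown. On the sphere the antipodal map enters as a fourth isometry.
Convergence then follows for all $k$ at once, from the compactness and
strict convexity of balls.

The two perpendicular hyperplanes are borrowed from the classical proof
that the Euclidean metric projection is nonexpansive (see
\cite[Section~1.2]{Sch}), and it is a familiar fact that a continuous
piecewise isometry, or folding, does not increase distances. Our
contribution is to express the reflections of $x$ and $y$ through such a
folding. The compactness argument is the one that Edelstein \cite{Ed} used
for Krasnoselski's iteration \cite{Kr} in strictly convex normed spaces.

\section{Preliminaries}

We use only the elementary geometry of the model spaces
\cite[Chapter~I.2]{BH}. After rescaling we may assume in all proofs that
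$k\in\{0,1,-1\}$. Then $M_k^n$ is the Euclidean space $\mathbb E^n$, the
unit sphere $\mathbb S^n\subseteq\mathbb R^{n+1}$ with
$\cos d(x,y)=\langle x,y\rangle$, or the hyperboloid
$\mathbb H^n\subseteq\mathbb R^{n+1}$ with
$\cosh d(x,y)=-\langle x,y\rangle$. In the last case
$\langle\cdot,\cdot\rangle$ is the Lorentz form. Put $D_k=\pi/\sqrt k$ if
$k>0$ and $D_k=\infty$ otherwise. Closed balls are compact. Two points with
$d(a,b)<D_k$ are joined by a unique geodesic segment $[a,b]$, whose midpoint
$\midp(a,b)$ depends continuously on them. A set is {\it convex} if all
geodesic segments between its points lie in it.

Let $L$ be a line of $M_k^n$ (a great circle if $k=1$) and let $p\in L$. If
$k=0$, take $p$ as the origin. The {\it symmetry} $s_p$ is the linear map
equal to $I$ on $\mathbb Rp$ and to $-I$ on its orthogonal complement. It
reverses every geodesic through $p$. Likewise, the symmetry $s_L$ equals $I$
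on $\operatorname{span}L$ and $-I$ on its orthogonal complement. Both maps
preserve the form and fix $p$, so they are isometries of $M_k^n$. The
hyperplane $H_p$ of $M_k^n$ perpendicular to $L$ at $p$ lies in
$\mathbb Rp\oplus(\operatorname{span}L)^\perp$. Therefore
\begin{equation}\label{agree}
s_p=s_L\quad\text{on }H_p .
\end{equation}

The next two facts are standard; we include the proofs.

\begin{lemma}\label{basic}
The following hold in $M_k^n$.
\begin{itemize}
\item[(1)] If $a\ne b$ and $d(a,z),d(b,z)\le r<D_k/2$, then
$d(\midp(a,b),z)<r$.
\item[(2)] If $C$ is nonempty, closed and convex and $\dist(x,C)<D_k/2$,
then $C$ has a unique point $P_Cx$ nearest to $x$. If $x\notin C$, every
segment in $C$ issuing from $P_Cx$ makes an angle of at least $\pi/2$ with
$[P_Cx,x]$.
\end{itemize}
\end{lemma}

\begin{proof}
(1) Let $m=\midp(a,b)$ and $h=d(a,b)/2$. In $\mathbb E^n$ the parallelogram
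law gives $d(m,z)^2\le r^2-h^2$. In $\mathbb H^n$ we have
$m=(a+b)/(2\cosh h)$, so $\cosh d(m,z)\le\cosh r/\cosh h<\cosh r$. In
$\mathbb S^n$ we have $m=(a+b)/(2\cos h)$, so
$\cos d(m,z)\ge\cos r/\cos h>\cos r$.

(2) A nearest point exists by compactness and is unique by (1). Along a
segment leaving it at an acute angle to $[P_Cx,x]$, the distance to $x$
would initially decrease.
\end{proof}

\section{Main results}

\subsection{Reflecting in model spaces}

For $C$ and $x$ as in Lemma~\ref{basic}(2), the {\it reflection} of $x$ in
$C$ is $R_Cx=s_px$, where $p=P_Cx$. In other words, as in \cite{FN}, it is
the point for which $P_Cx=\midp(x,R_Cx)$. Points of $C$ are fixed by $R_C$.

\begin{pro}\label{fold}
Let $k\in\mathbb R$, $n\in\mathbb N$, and let $C\subseteq M_k^n$ be
nonempty, closed and convex. If $\dist(x,C)<D_k/2$ and $\dist(y,C)<D_k/2$,
then
\[
d(R_Cx,R_Cy)\le d(x,y).
\]
\end{pro}

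\begin{proof}
Put $p=P_Cx$ and $q=P_Cy$. If $p$ and $q$ are equal or antipodal, then
$s_p=s_q$ and equality holds. Otherwise let $L$ be the line through them.

{\it The case $k\le0$.} The hyperplanes $H_p$ and $H_q$ have the common
perpendicular $L$, so they are disjoint and divide the space into a slab and
two closed half-spaces. Since $[p,q]\subseteq C$, Lemma~\ref{basic}(2) places
$x$ in the half-space bounded by $H_p$ and $y$ in the one bounded by $H_q$.
Hence $[x,y]$ passes first through a point $u\in H_p$ and then through a
point $v\in H_q$. By \eqref{agree}, $s_pu=s_Lu$ and $s_Lv=s_qv$. Thus
\begin{align*}
d(s_px,s_qy)&\le d(s_px,s_pu)+d(s_Lu,s_Lv)+d(s_qv,s_qy)\\
&=d(x,u)+d(u,v)+d(v,y)=d(x,y).
\end{align*}

{\it The case $k=1$.} A segment from $x$ to $y$ may now go round the other
side of the sphere, so we fold all of $\mathbb S^n$. Write its points as
$(\rho e^{i\varphi},w)\in\mathbb C\times\mathbb R^{n-1}$, $\rho\ge0$, in such
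a way that $p=(1,0)$ and $q=(e^{i\theta},0)$ with $0<\theta<\pi$. Divide the
sphere into four closed lunes according to $\varphi$, and define $F$ on each
lune to be the isometry listed below. Each of these isometries has the form
$(\rho e^{i\varphi},w)\mapsto(\rho e^{i\psi},-w)$.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|cccc}
\varphi&[-\frac\pi2,0]&[0,\theta]&[\theta,\theta+\frac\pi2]
 &[\theta+\frac\pi2,\frac{3\pi}2]\\ \hline
F&s_p&s_L&s_q&-I\\
\psi&-\varphi&\varphi&2\theta-\varphi&\varphi-\pi
\end{array}
\]
The values of $\psi$ match at common endpoints, including
$-\pi/2\equiv3\pi/2$, so $F$ is well defined. A segment from $x$ to $y$
splits into finitely many arcs, each lying in one lune. Its image under $F$
is therefore a path of the same length, and $d(Fx,Fy)\le d(x,y)$.

The coordinates of $x$ satisfy $\rho\cos\varphi>0$ because $d(x,p)<\pi/2$,
and $\rho\sin\varphi\le0$ by Lemma~\ref{basic}(2). So $x$ lies in the first
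lune and, symmetrically, $y$ lies in the third. Hence $Fx=R_Cx$ and
$Fy=R_Cy$.
\end{proof}

The proof also shows what constant curvature is needed for: the symmetries
in points and lines must be isometries. This ingredient cannot be avoided.
In any Hadamard manifold the reflection in a point or a line is an
involution, so it is nonexpansive only if it is an isometry.

\subsection{Convergence results}

Let $A,B\subseteq M_k^n$ be nonempty, closed and convex. The {\it AAR
sequence} starting at $x_0$ is given by
\[
x_{j+1}=Tx_j,\qquad\text{where}\quad Ty=\midp(y,R_AR_By).
\]
For $k\le0$ the condition on $x_0$ in the next theorem is void, and the
statement is exactly \cite[Theorem~3.4]{FN}.

\begin{theorem}\label{main}
Let $k\in\mathbb R$, $n\in\mathbb N$, and let $A,B\subseteq M_k^n$ be closed
and convex with $A\cap B\ne\emptyset$. If $\dist(x_0,A\cap B)<D_k/2$, then
the AAR sequence starting at $x_0$ is well defined, and
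\begin{itemize}
\item[(1)] $(x_j)$ converges to a point $x$ with $Tx=x$ and
$P_Bx\in A\cap B$;
\item[(2)] the shadow sequence $(P_Bx_j)$ converges to $P_Bx$.
\end{itemize}
\end{theorem}

\begin{proof}
(1) Choose $z\in A\cap B$ with $r=d(x_0,z)<D_k/2$, and let $K$ be the closed
ball of radius $r$ about $z$. By Proposition~\ref{fold}, $R_A$ and $R_B$ are
nonexpansive on $K$. They fix $z$, so they map $K$ into itself. Hence
$N=R_AR_B$ is a nonexpansive self-map of $K$, and $T$ is defined and
continuous on $K$. Suppose that $y,w\in K$, $Nw=w$ and $d(y,w)<D_k/2$. Then
$d(Ny,w)\le d(y,w)$, and Lemma~\ref{basic}(1) gives
\begin{equation}\label{closer}
d(Ty,w)\le d(y,w),\quad\text{with equality only if }Ny=y.
\end{equation}

Taking $w=z$, we see that $(x_j)$ stays in the compact set $K$ and that
$d(x_j,z)$ is nonincreasing. Let $x$ be a cluster point of $(x_j)$. Then
$Tx$ is a cluster point too, so $d(Tx,z)=\lim_j d(x_j,z)=d(x,z)$. By
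\eqref{closer}, $Nx=x$, and so $Tx=x$. We may now take $w=x$ in
\eqref{closer}: once the sequence enters a small ball about $x$, it stays
there. Thus $x_j\to x$. Finally,
\[
P_Bx=\midp(x,R_Bx)=\midp(R_AR_Bx,R_Bx)=P_AR_Bx\in A\cap B .
\]

(2) The map $y\mapsto P_By=\midp(y,R_By)$ is continuous on $K$.
\end{proof}

This completes the proof of the main theorem. The spherical result
\cite[Theorem~3.6]{FN} assumes a small invariant convex set in place of
$A\cap B\ne\emptyset$, and its conclusions concern cluster points. We finish
by checking that it is also covered. The telescoping identity used for this
is the spherical form of the Hilbert space formula $T-I=P_AR_B-P_B$ (see
\cite{BCL}).

\begin{cor}
Let $k>0$, $n\in\mathbb N$, and let $A,B\subseteq M_k^n$ be nonempty, closed
and convex. Suppose that $A\cup B\subseteq C\subseteq M_k^n$, that
$\diam C<D_k/2$, and that $R_AR_B$ maps $C$ into itself. Then
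$A\cap B\ne\emptyset$, and the conclusions of Theorem~\ref{main} hold for
every $x_0\in C$.
\end{cor}

\begin{proof}
Every point of $A\cap B$ lies within $\diam C$ of $x_0$, so it suffices to
find one. Put $y_j=(R_AR_B)^jx_0\in C$, $b_j=P_By_j$ and $a_j=P_AR_By_j$.
Then $s_{b_j}y_j=R_By_j=s_{a_j}y_{j+1}$. Since
$s_pw=2\langle w,p\rangle p-w$ on $\mathbb S^n$, this reads
\[
\tfrac12(y_{j+1}-y_j)
=\langle y_{j+1},a_j\rangle a_j-\langle y_j,b_j\rangle b_j .
\]
Let $u_m$ and $v_m$ be the averages over $0\le j<m$ of
$\langle y_{j+1},a_j\rangle a_j$ and of $\langle y_j,b_j\rangle b_j$. They
are bounded, and $u_m-v_m=(y_m-y_0)/(2m)\to0$. Any two points of $C$ have
scalar product at least $c=\cos(\diam C)>0$. Hence $u_m$ and $v_m$ belong to
the closed convex cones $[0,\infty)A$ and $[0,\infty)B$ respectively, and
$\langle u_m,x_0\rangle\ge c^2$. A cluster point $u$ of $(u_m)$ is therefore
a nonzero vector in both cones, and $u/\|u\|\in A\cap B$.
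\end{proof}

\begin{thebibliography}{9}

\bibitem{BCL} H.~H. Bauschke, P.~L. Combettes, D.~R. Luke, Finding best
approximation pairs relative to two closed convex sets in Hilbert spaces,
J. Approx. Theory 127 (2004), 178--192.

\bibitem{BPS} R. Bergmann, J. Persch, G. Steidl, A parallel Douglas--Rachford
algorithm for minimizing ROF-like functionals on images with values in
symmetric Hadamard manifolds, SIAM J. Imaging Sci. 9 (2016), 901--937;
arXiv:1512.02814.

\bibitem{BH} M.~R. Bridson, A. Haefliger, Metric Spaces of Non-Positive
Curvature, Springer, Berlin, 1999.

\bibitem{Ed} M. Edelstein, A remark on a theorem of M.~A. Krasnoselski,
Amer. Math. Monthly 73 (1966), 509--510.

\bibitem{FN} A. Fern\'andez-Le\'on, A. Nicolae, Averaged alternating
reflections in geodesic spaces, J. Math. Anal. Appl. 402 (2013), 558--566.
Results are numbered as in arXiv:1211.4958.

\bibitem{Kr} M.~A. Krasnoselski, Two remarks on the method of successive
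approximations, Uspekhi Mat. Nauk 10 (1955), no.~1, 123--127.

\bibitem{LM} P.-L. Lions, B. Mercier, Splitting algorithms for the sum of two
nonlinear operators, SIAM J. Numer. Anal. 16 (1979), 964--979.

\bibitem{SSG} D.~R. Sahu, S. Sharma, P. Gautam, Efficient Douglas--Rachford
methods on Hadamard manifolds with applications to the Heron problems,
arXiv:2509.23939.

\bibitem{Sch} R. Schneider, Convex Bodies: The Brunn--Minkowski Theory,
second edition, Cambridge University Press, Cambridge, 2014.

\end{thebibliography}

\end{document}
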